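# ON THE HIGH-DIMENSIONAL LIMIT OF PARTICLE FILTERS WITH GENERAL IMPORTANCE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what a particle filter computes when it has too few particles to converge. We consider multinomial resampling, a fixed time horizon, and $N=\lceil e^{\theta d}\rceil$ particles in dimension $d$. Under conditions on the means and variances of certain log-density ratios, the particles follow an explicit tempered Markov law, up to a subexponential factor. This law is the unique solution of a convex entropy problem, whose value gives the error of the log-likelihood estimate up to $O(\sqrt d)$ in probability. The weights may be unbounded. We verify the conditions for a class of non-linear models with independent blocks and for well-conditioned log-concave models with arbitrary coupling. For independent Gaussian random walks we obtain the exact threshold in $\theta$ for the filter mean, the limiting mean square error of the bootstrap filter for every $\theta>0$, and a range of $\theta$ in which the filter is wrong although its weights do not collapse.

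***Index Terms*—** Particle filter; importance distribution; high dimension; relative entropy; weight collapse

## 1. INTRODUCTION

Consider a state space model

$$x_t\sim f_t(x_t\mid x_{t-1}),\qquad y_t\sim g_t(y_t\mid x_t),\qquad t=1,\dots,T. \tag{1}$$

A particle filter moves $N$ samples with an importance distribution $q_t$, weights them and resamples them. It returns approximations

$$\mathbb E[\phi(x_t)\mid y_{1:t}]\approx\sum_{i=1}^N w_t^i\,\phi(x_t^i). \tag{2}$$

Mbalawata and Särkkä [1], building on [2], gave $L^4$ bounds for a modified filter with bounded importance weights, and later replaced boundedness by moment conditions [3]. In such results the model is fixed and $N\to\infty$, so the limit does not depend on $q_t$. Yet the estimates in the experiment of [1] depend strongly on the scale of a Gaussian importance distribution, and less on that of a Student's t-distribution. This raises the question of which distribution the filter approximates before it has converged, and how that distribution depends on $q_t$.

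The question matters most in high dimension. There the weights of a single update collapse unless $N$ is exponentially large [4, 5], even with the optimal importance distribution [6]. For one importance sampling step, Chatterjee and Diaconis [7] showed that the required value of $\log N$ is a relative entropy, provided that the log-weight concentrates. Golowich et al. [8] give multi-step sufficient conditions in terms of $\chi^2$-divergence and coverage, together with worst-case lower bounds. To our knowledge, no earlier result identifies the output of a multi-step filter whose particle number is exponentially large but insufficient.

In this paper we identify that output, for a fixed horizon and under conditions H0–H2 below. The filter acts as a variational method. It selects the law closest to the posterior among those that satisfy one entropy constraint for each time step.

The form of the answer comes from spin glass theory. Nested fractional moments describe Derrida's generalized random energy model [9, 10], and Bolthausen and Kistler [11] related them to a variational problem with entropy constraints. In those models the tree is fixed in advance. In a particle filter the weights generate the tree, and each error in the normalizing constant changes the later constraints. We also use the standard truncated second moment method, as in [7].

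## 2. PARTICLE FILTERING

We take $x_0$ to be fixed, since a random initial state can be included in $x_1$. The data $y=y_{1:T}$ have a law $\nu$. This may be their law under (1), another law, or a point mass. Given importance densities $q_t(x_t\mid x_{t-1},y_{1:t})$, put

$$\rho_t=\frac{g_t\,f_t}{q_t},\qquad G_t=\frac{\rho_t}{p(y_t\mid y_{1:t-1})}. \tag{3}$$

We write $(\pi,\phi)=\int\phi\,\mathrm d\pi$, and $D(\cdot\|\cdot)$ denotes relative entropy. A *law* at time $t$ means a probability distribution $\gamma$ of $(y,x_{1:t})$ whose $y$-marginal is $\nu$. Its marginal on $(y,x_{1:s})$ is $\gamma_{[s]}$. The posterior law and the ideal sampling law are

$$\Pi_t=\nu(\mathrm dy)\,p(x_{1:t}\mid y_{1:t})\,\mathrm dx_{1:t},\qquad \Gamma_t=\Pi_{t-1}\otimes q_t, \tag{4}$$

so that $\mathrm d\Pi_t/\mathrm d\Gamma_t=G_t$.

**Algorithm 2.1** (Standard particle filter). *Let $\pi_0^N$ be the point mass at the empty path. For $t=1,\dots,T$:*

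1. *Independently for $i=1,\dots,N$, draw a path from $\pi_{t-1}^N$ and extend it by a draw $x_t^i$ from $q_t$. Call the new path $\xi_t^i$.*
2. *Set $w_t^i=\rho_t(\xi_t^i)/\sum_j\rho_t(\xi_t^j)$ and $\pi_t^N=\sum_i w_t^i\,\delta_{\xi_t^i}$.*

Functions of $(y,x_{1:t})$ are evaluated on particles at the observed $y$. The usual likelihood estimate divided by $p(y_{1:t})$ is

$$W_t=\prod_{s=1}^t\frac1N\sum_{i=1}^N G_s(\xi_s^i),\qquad W_0=1. \tag{5}$$

Conditioning on the previous generation and using induction gives the unbiasedness identities [12]: for $\psi\ge0$,

$$\mathbb E\Big[\frac{W_{s-1}}N\sum_i\psi(\xi_s^i)\Big]=(\Gamma_s,\psi),\qquad \mathbb E\big[W_s\,(\pi_s^N,\psi)\big]=(\Pi_s,\psi). \tag{6}$$

## 3. THE LIMIT WITH A GENERAL IMPORTANCE DISTRIBUTION

Let $d\ge1$ measure the size of the model, and let $N=\lceil e^{\theta d}\rceil$. Starting from $\Delta_0=0$, define

$$\Delta_t=\inf\Big\{D(\gamma\|\Pi_t)\;:\;D(\gamma_{[s]}\|\Gamma_s)\le\theta d+\Delta_{s-1},\ \ s=1,\dots,t\Big\}, \tag{7}$$

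where $\gamma$ ranges over the laws at time $t$.

For $\beta\in[0,1]^t$, set $H_t=1$ and define, backwards in $s$,

$$H_{s-1}=\int q_s\,(\rho_sH_s)^{\beta_s}\,\mathrm dx_s,\qquad k_s=\frac{q_s\,(\rho_sH_s)^{\beta_s}}{H_{s-1}}. \tag{8}$$

The *tempered law* $\mu^\beta$ draws $y$ from $\nu$ and then runs the Markov chain with transition densities $k_1,\dots,k_t$. The choice $\beta\equiv1$ gives $\Pi_t$, and $\beta\equiv0$ gives the unweighted importance chain.

We use the following conditions, with a constant $K\ge1$.

- **H0:** The densities $f_t,g_t,q_t$ are positive and finite, and $g_t$ is bounded. By Jensen's inequality, every $H_s$ is then positive and bounded.
- **H1:** For all $s\le t\le T$ and $\beta\in[0,1]^t$, the means of $\log G_s$ and $\log(k_s/q_s)$ under $\mu^\beta$ are at most $Kd$ in absolute value.
- **H2:** The variances of the same variables are at most $Kd$.

Section 4 gives two classes of models that satisfy them.

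**Theorem 3.1.** *Suppose that H0–H2 hold and that $\theta\ge1/K$. There is a constant $C$, depending only on $K$ and $T$, with the following properties.*

1. *For each $t\le T$, problem (7) has a unique minimizer $\mu_t$. It equals $\mu^\beta$ for some $\beta\in[1/C,1]^t$ such that $\beta_s=1$ whenever the $s$th constraint is slack. Conversely, any feasible $\mu^\beta$ with $\beta\in(0,1]^t$ and this slackness property is the minimizer.*

2. *For $1\le\kappa\le d/C$ there is an event $\mathcal E$ of probability at least $1-Cd/\kappa^2$ on which*
$$|\log W_t+\Delta_t|\le C\kappa\qquad\text{for all }t\le T. \tag{9}$$

3. *For the same event, every $t\le T$ and every measurable set $S$,*
$$\mathbb E\big[1_{\mathcal E}\,\pi_t^N(S)\big]\le e^{C\kappa}\,\mu_t(S). \tag{10}$$

Take $\sqrt d\ll\kappa\ll d$. Then (10) says that any property which holds under $\mu_t$ outside a set of exponentially small probability also holds for almost all of the particle weight. Note that the vector $\beta$ depends on $t$.

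For a tempered law $\mu=\mu^\beta$ at time $t$, write

$$\ell_s=\log\frac{\mathrm d\mu_{[s]}}{\mathrm d\Gamma_s}=\sum_{r\le s}\log\frac{k_r}{q_r}-\sum_{r<s}\log G_r,\qquad \ell=\log\frac{\mathrm d\mu}{\mathrm d\Pi_t}=\ell_t-\log G_t. \tag{11}$$

**Lemma 3.2.** *Assume H0 only. Let $\mu$ be a tempered law, let $|\phi|\le1$, and let $S$ be a set on which $e^{\ell_s}\le L_s$ for all $s\le t$. Then, for positive numbers $z,u_1,\dots,u_t$,*

$$\mathbb P\Big[\,\big|W_t(\pi_t^N,e^\ell1_S\phi)-\mathbb E_\mu[1_S\phi\mid y]\big|>z\ \text{ and }\ W_{s-1}\le u_s\text{ for all }s\le t\Big]\le\sum_{s=1}^t\frac{u_sL_s}{Nz^2}.$$

*Proof.* Let $\mathcal F_s$ be generated by $y$ and the particles up to time $s$. Put

$$\psi_s=e^{\ell_s}\,\mathbb E_\mu[1_S\phi\mid y,x_{1:s}],\qquad M_s=\frac{W_{s-1}}N\sum_i\psi_s(\xi_s^i),\qquad M_0=\mathbb E_\mu[1_S\phi\mid y].$$

By (11), $\int q_1\psi_1\,\mathrm dx_1=M_0$ and $G_{s-1}\int q_s\psi_s\,\mathrm dx_s=\psi_{s-1}$ for $s\ge2$. Hence $M_s$ is an $\mathcal F_s$-martingale. Its last value is $M_t=W_t(\pi_t^N,e^\ell1_S\phi)$.

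The function $\psi_s$ vanishes where $e^{\ell_s}>L_s$, so $\psi_s^2\le L_se^{\ell_s}$. The particles $\xi_s^i$ are independent given $\mathcal F_{s-1}$. Therefore, by (6),

$$\mathbb E\big[1_{\{W_{s-1}\le u_s\}}(M_s-M_{s-1})^2\big]\le\frac{u_s}N\,\mathbb E\Big[\frac{W_{s-1}}N\sum_i\psi_s(\xi_s^i)^2\Big]\le\frac{u_sL_s}N.$$

The variables $1_{\{W_{s-1}\le u_s\}}(M_s-M_{s-1})$ are orthogonal, and their sum equals $M_t-M_0$ on the event in question. Chebyshev's inequality completes the proof. □

*Proof of Theorem 3.1.* Write

$$F(\gamma)=D(\gamma\|\Pi_t),\qquad F_s(\gamma)=D(\gamma_{[s]}\|\Gamma_s),\qquad b_s=\theta d+\Delta_{s-1},\qquad B=2TK.$$

By H1, (11) and convexity, $F$ and all $F_s$ are at most $Bd$ on finite mixtures of tempered laws. By H2, under any tempered law its variables $\ell$ and $\ell_s$ have standard deviation at most $2T\sqrt{Kd}$.

**Step 1: a pathwise identity.** For $\lambda\in[0,\infty)^t$ put

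$$a_s=1+\sum_{r=s}^t\lambda_r,\qquad a_{t+1}=1,\qquad\beta_s=a_{s+1}/a_s. \tag{12}$$

This is a bijection from $[0,\infty)^t$ onto $(0,1]^t$, and $\beta_s=1$ exactly when $\lambda_s=0$. By (8),

$$a_r\log(k_r/q_r)=a_{r+1}\log\rho_r+a_{r+1}\log H_r-a_r\log H_{r-1}.$$

The following sum therefore telescopes:

$$\begin{aligned}\ell+\sum_s\lambda_s\ell_s&=\sum_r\Big(a_r\log\frac{k_r}{q_r}-a_{r+1}\log G_r\Big)\\&=-a_1\log H_0+\sum_ra_{r+1}\log p(y_r\mid y_{1:r-1})=:V(y).\end{aligned} \tag{13}$$

The right side does not depend on the path, and it is $\nu$-integrable by H1. Thus every law $\gamma$ with finite $F,F_1,\dots,F_t$ satisfies

$$F(\gamma)+\sum_s\lambda_sF_s(\gamma)=(\nu,V)+D(\gamma\|\mu^\beta)+\sum_s\lambda_sD(\gamma_{[s]}\|\mu^\beta_{[s]}). \tag{14}$$

**Step 2: a strictly feasible law.** Steps 2 and 3 form one induction on $t$. Let $\alpha=1/(2KB)$. We construct a finite mixture $\gamma_t^\circ$ of tempered laws such that

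$$F_s(\gamma_t^\circ)\le b_s-\alpha^td\qquad\text{for all }s\le t. \tag{15}$$

For $t=1$ take $\gamma_1^\circ=\Gamma_1$. For $t>1$ take

$$\gamma_t^\circ=\big((1-\alpha)\mu_{t-1}+\alpha\gamma_{t-1}^\circ\big)\otimes q_t.$$

This is a mixture of tempered laws, because extending by $q_t$ amounts to setting $\beta_t=0$. For $s<t$, (15) follows from convexity. For $s=t$, convexity gives

$$F_t(\gamma_t^\circ)\le\Delta_{t-1}+\alpha Bd\le b_t-d/(2K).$$

**Step 3: the minimizer.** We solve (7) with the bounds $b_s$ replaced by $b_s-h$, where $0\le h\le\alpha^Td/2$. Call its value $\Delta_t(h)$.

We use the Lagrange duality theorem [13, Ch. 8]: if a convex program with finitely many inequality constraints has a finite value and a strictly feasible point, then its value is the infimum of the Lagrangian for some non-negative multipliers. On the convex set of laws with finite $F,F_1,\dots,F_t$, it gives $\lambda\ge0$ with

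$$\Delta_t(h)=\inf_\gamma\Big\{F(\gamma)+\sum_s\lambda_s\big(F_s(\gamma)-b_s+h\big)\Big\}=(\nu,V)-\sum_s\lambda_s(b_s-h). \tag{16}$$

The second equality follows from (14), which also shows that the infimum is attained at $\mu^\beta$.

By (14) and (16), every feasible $\gamma$ satisfies $D(\gamma\|\mu^\beta)\le F(\gamma)-\Delta_t(h)$. By Pinsker's inequality, every minimizing sequence converges to $\mu^\beta$ in total variation. Relative entropy is lower semicontinuous, so $\mu^\beta$ is feasible and is the unique minimizer. Inserting it into (16) shows that $\lambda_s=0$ for each slack constraint.

Inserting $\gamma_t^\circ$ into (16), and then the minimizer $\mu_t$ for $h=0$, gives

$$\sum_s\lambda_s\le A:=2B\alpha^{-T},\qquad\Delta_t(h)\le\Delta_t+Ah. \tag{17}$$

In particular, $\beta_s\ge1/(1+A)$.

Conversely, suppose that some $\mu^\beta$ is feasible for (7) and that $\lambda_s(F_s(\mu^\beta)-b_s)=0$ for all $s$. Then (14) gives $F(\gamma)\ge(\nu,V)-\sum_s\lambda_sb_s=F(\mu^\beta)$ for every feasible $\gamma$. This proves part 1.

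**Step 4: the upper bound on $W_t$.** From now on $C$ may increase from line to line. Call an event *likely* if its complement has probability at most $Cd/\kappa^2$. Note that $e^{-\kappa}\le d/\kappa^2$.

We use a second induction on $t$. Assume that it is likely that

$$|\log W_s+\Delta_s|\le C_1\kappa\qquad\text{for all }s<t, \tag{18}$$

where $C_1$ depends only on $K$ and $T$. This is trivial for $t=1$.

Let $\ell,\ell_s,\lambda,V$ belong to $\mu_t$. Apply (6) with $\psi=e^{\ell_s}$, followed by Markov's inequality. This shows that it is likely that, for all $s\le t$ and all $i$,

$$\ell_s(\xi_s^i)\le\log N-\log W_{s-1}+\kappa\le b_s+C\kappa.$$

By (13) and (17), $V$ has variance at most $Cd$. By (16), its mean is $\Delta_t+\sum_s\lambda_sb_s$. It is therefore likely that $V(y)\ge\Delta_t+\sum_s\lambda_sb_s-\kappa$.

The first $s$ states of any $\xi_t^i$ form one of the particles at time $s$. Hence, on these likely events, (13) gives

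$$\ell(\xi_t^i)\ge\Delta_t-C\kappa\qquad\text{for every }i.$$

Consequently, for all sets $S$ simultaneously,

$$W_t\,\pi_t^N(S)\le e^{-\Delta_t+C\kappa}\;W_t\,(\pi_t^N,e^\ell1_S). \tag{19}$$

By (6), $W_t(\pi_t^N,e^\ell1_S)$ has mean $\mu_t(S)$. Taking $S$ to be the whole space and using Markov's inequality, it is likely that $\log W_t\le-\Delta_t+C\kappa$.

**Step 5: the lower bound on $W_t$.** Let $h=(C_1+2)\kappa$. The restriction $\kappa\le d/C$ ensures that $h\le\alpha^Td/2$. Let $\mu'$ be the minimizer from Step 3 for this $h$, with log-densities $\ell',\ell_s'$. Put

$$S'=\big\{\ell'\le\Delta_t+Ah+\kappa,\ \ \ell_s'\le b_s-h+\kappa\text{ for all }s\le t\big\}.$$

By feasibility, (17) and Chebyshev's inequality, $\mu'(S')\ge1-Cd/\kappa^2$. It is therefore likely that $\mu'(S'\mid y)\ge3/4$.

Apply Lemma 3.2 to $\mu'$ and $S'$ with

$$\phi=1,\qquad z=1/4,\qquad L_s=e^{b_s-h+\kappa},\qquad u_s=e^{-\Delta_{s-1}+C_1\kappa}.$$

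Then $u_sL_s/N\le e^{-\kappa}$. Together with (18), the lemma shows that it is likely that

$$\tfrac12\le W_t\,(\pi_t^N,e^{\ell'}1_{S'})\le W_t\,e^{\Delta_t+Ah+\kappa}.$$

This gives $\log W_t\ge-\Delta_t-C\kappa$ and closes the induction.

Let $\mathcal E$ be the intersection of the likely events used for $t\le T$. Then (9) holds on $\mathcal E$. Dividing (19) by $W_t\ge e^{-\Delta_t-C\kappa}$ and taking expectations over $\mathcal E$ gives (10). □

## 4. PRACTICAL IMPLICATIONS

We first verify the conditions, and then compare some common importance distributions.

**Proposition 4.1.** *Assume H0. Conditions H1 and H2 hold, with $K$ independent of $d$, in each of the following cases.*

*(a) Independent blocks. The model, the importance distribution and $\nu$ are $d$-fold products of one finite-dimensional block. In that block, $f_t$ and $q_t$ are Gaussian, with means and covariances bounded by a polynomial in $(x_{t-1},y)$. Moreover, $|\log\rho_t|$ is bounded by a polynomial in $(x_{t-1},x_t,y)$, and $y$ has all moments.*

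*(b) Log-concave models. The data are fixed and $x_t\in\mathbb R^d$. Each of the functions $U=-\log q_t$ and $U=-\log(f_tg_t)$ is $C^2$ and convex in $(x_{t-1},x_t)$, and for some $K_0$ independent of $d$,*

$$\nabla^2U\preceq K_0I,\qquad\nabla^2_{x_t}U\succeq I/K_0,\qquad|U(0)|+|\nabla U(0)|^2\le K_0d.$$

*In case (b), every 1-Lipschitz function $\Phi$ of the path also satisfies $\mu^\beta(|\Phi-(\mu^\beta,\Phi)|>r)\le2e^{-r^2/C}$, with $C=C(K_0,T)$.*

*Proof.* All bounds below are uniform in $\beta$.

(a) Tempered laws factorize over the blocks, so it suffices to bound second moments in one block. By Jensen's inequality,

$$\beta_s\int q_s\log(\rho_sH_s)\,\mathrm dx_s\le\log H_{s-1}\le\beta_s\log\int f_sg_sH_s\,\mathrm dx_s.$$

By backward induction, $H_s\le C$ and $|\log H_s|$ is polynomially bounded. Taking $\beta\equiv1$ shows that $|\log p(y_{1:t})|$ is polynomially bounded too. Hence so are $|\log G_s|$ and $|\log(k_s/q_s)|$.

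Since $z^{\beta_s}\le1+z$, we have $k_s\le(q_s+Cf_s)\,e^{\mathsf p(x_{s-1},y)}$ for a polynomial $\mathsf p$. The Gaussian tails of $q_s$ and $f_s$ then bound each moment of $k_s$ by a polynomial in $(x_{s-1},y)$. By forward induction, every moment of $\mu^\beta$ is bounded, which proves the claim.

(b) Call a $C^2$ function $\Phi$ *regular* if $\|\nabla^2\Phi\|\le C$ and $|\Phi(0)|+|\nabla\Phi(0)|^2\le Cd$. Suppose that $-\log H_s$ is regular and convex. Then $k_s\propto e^{-U}$, where

$$U=-(1-\beta_s)\log q_s-\beta_s\log(f_sg_sH_s)$$

is regular and convex, and $\nabla^2_{x_s}U\succeq I/K_0$. Integration by parts gives $\mathbb E_{k_s}[x_s\cdot\nabla_{x_s}U]=d$. With strong convexity, this yields

$$\mathbb E_{k_s}|x_s|^2\le C(d+|x_{s-1}|^2). \tag{20}$$

Marginals of log-concave functions are log-concave [14], so $-\log H_{s-1}$ is convex. Write $\nabla'$ for derivatives in the earlier states. The gradient of $-\log H_{s-1}$ is $\mathbb E_{k_s}\nabla'U$, which is $O(\sqrt d)$ at the origin by (20). Its Hessian is $\mathbb E_{k_s}\nabla'^2U-\operatorname{Cov}_{k_s}(\nabla'U)\preceq CI$. Its value at the origin is $O(d)$, by comparison with Gaussian integrals. So $-\log H_{s-1}$ is regular as well.

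By induction, $\log(k_s/q_s)$ is regular. So is $\log G_s$, since the case $\beta\equiv1$ gives $\log p(y_{1:t})=O(d)$. By (20), their means and their mean squared gradients are $O(d)$. This gives H1.

Strong log-concavity implies [15] that

$$\operatorname{Var}_{k_s}\Phi\le K_0\,\mathbb E_{k_s}|\nabla_{x_s}\Phi|^2,\qquad\mathbb E_{k_s}e^{\Phi-\mathbb E_{k_s}\Phi}\le e^{K_0\operatorname{Lip}(\Phi)^2/2}.$$

We have $\nabla'\mathbb E_{k_s}\Phi=\mathbb E_{k_s}\nabla'\Phi-\operatorname{Cov}_{k_s}(\Phi,\nabla'U)$. Applying the Cauchy–Schwarz inequality and the variance bound in each unit direction gives $|\nabla'\mathbb E_{k_s}\Phi|^2\le C\,\mathbb E_{k_s}|\nabla\Phi|^2$. We can therefore integrate out $x_t,\dots,x_1$ in turn, and both displayed inequalities extend to $\mu^\beta$ with $C$ in place of $K_0$. The first gives H2 and the second gives the concentration bound. □

Case (b) contains linear Gaussian models with linear Gaussian importance distributions and arbitrary coupling, provided that the system matrices, covariances and inverse covariances have bounded operator norms and $|y|^2+|x_0|^2=O(d)$. By (10), in case (b) the particles concentrate where $d^{-1/2}\Phi$ is close to its mean under $\mu_t$.

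For independent blocks the limit can be computed from a single block. We denote single-block quantities by a bar, so that $\bar\Delta_t$ and $\bar\mu_t$ solve (7) with $d=1$. For a function $\phi$ of one block, let $\langle\phi\rangle$ be its average over the $d$ blocks.

**Corollary 4.2.** *In case (a), fix $\theta>0$ and $t\le T$, and let $d\to\infty$.*

1. *We have $d^{-1}\log W_t\to-\bar\Delta_t$ in probability. If $|\phi|$ has a finite exponential moment under $\bar\mu_t$, then for each $\epsilon>0$ there is $\epsilon'>0$ such that, with probability tending to one,*
$$\pi_t^N\big(|\langle\phi\rangle-(\bar\mu_t,\phi)|>\epsilon\big)\le e^{-\epsilon'd}. \tag{21}$$

2. *Suppose that the data come from the model. With mutual informations computed in one block, and $q_s^{\rm opt}=p(x_s\mid x_{s-1},y_s)$, put*
$$\theta_t^*=\max_{s\le t}\Big\{\mathbb E\,D(q_s^{\rm opt}\|q_s)+I(x_{s-1};y_s\mid y_{1:s-1})+I(x_s;y_{s+1:t}\mid y_{1:s})\Big\}. \tag{22}$$
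*Then $\bar\mu_t=\bar\Pi_t$ if and only if $\theta\ge\theta_t^*$.*

3. *If the data come from the model and $\theta>\theta_t^*$, then, over functions $\phi$ of the whole path,*
$$\sup_{|\phi|\le1}\mathbb E\big|(\pi_t^N,\phi)-\mathbb E[\phi\mid y_{1:t}]\big|\to0.$$
*This remains true if the product importance densities are replaced by any densities that are pointwise at least $e^{-o(d)}$ times as large.*

*Proof.* Tempered laws factorize and entropies add over the blocks. The converse in Theorem 3.1(1) therefore gives $\mu_t=\bar\mu_t^{\otimes d}$ and $\Delta_t=d\bar\Delta_t$ by induction. Part 1 follows from (9) and (10) with $\kappa=d^{2/3}$, Chernoff's bound under $\mu_t$, and Markov's inequality.

By Bayes' rule, the $s$th term of (22) equals $D((\bar\Pi_t)_{[s]}\|\bar\Gamma_s)$. Also, $\theta_t^*$ is non-decreasing in $t$. So if $\theta\ge\theta_t^*$, each $\bar\Pi_r$ with $r\le t$ is feasible, and $\bar\Delta_t=0$.

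For the converse, consider the Markov kernel that deletes $x_t$ and redraws $y_{t:T}$ given $y_{1:t-1}$. It maps $\bar\Pi_t$ to $\bar\Pi_{t-1}$ and preserves $\bar\Gamma_s$ for $s<t$. The data processing inequality then gives $\bar\Delta_{t-1}\le\bar\Delta_t$. If $\bar\mu_t=\bar\Pi_t$, all $\bar\Delta_s$ with $s\le t$ therefore vanish, and feasibility of $\bar\Pi_t$ means that $\theta\ge\theta_t^*$.

For part 3, choose $\epsilon>0$ with $\theta-2\epsilon>\theta_t^*$. Apply Lemma 3.2 with $\mu=\Pi_t$, $u_s=e^{\epsilon d}$ and $S=\{\ell_s\le(\theta-2\epsilon)d\text{ for all }s\le t\}$. The law of large numbers gives $\Pi_t(S)\to1$. By (6), $\mathbb P[W_{s-1}>u_s]\le e^{-\epsilon d}$ and $\mathbb E[W_t\pi_t^N(S^c)]\to0$. Hence $W_t(\pi_t^N,\phi)-\mathbb E[\phi\mid y_{1:t}]\to0$ in probability, uniformly over $|\phi|\le1$. The case $\phi=1$ gives $W_t\to1$, and the claim follows. The stated change of importance density leaves $\Pi_t$ unchanged and increases each $\ell_s$ by at most $o(d)$, so the same argument applies. □

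For independent blocks, formula (22) compares the usual choices.

- The *optimal importance distribution* removes the first term and leaves the other two.
- The *bootstrap filter* has $\theta_t^*=\max_{s\le t}I(x_s;y_{s:t}\mid y_{1:s-1})$.
- A *Kalman filter approximation* of $q_s^{\rm opt}$ is charged its mean relative entropy, whether or not its weights are bounded.

The first two terms of (22) add up to $(\bar\Pi_s,\log G_s)$, the one-step exponent of [7]. The third appears because the particles at time $s$ must also cover the states that later measurements will favour.

**Example 4.3** (Linear Gaussian state space model). Take $d$ independent copies of the random walk studied in [1], with $x_0=0$ and data drawn from the model:

$$x_t\sim\mathcal N(x_{t-1},Q),\qquad y_t\sim\mathcal N(x_t,R).$$

Here $q_s^{\rm opt}=\mathcal N(o_s,\Sigma)$, where $o_s=(Rx_{s-1}+Qy_s)/(Q+R)$ and $\Sigma=QR/(Q+R)$. We use either the bootstrap filter or $q_s=\mathcal N(o_s,c\Sigma)$ with $c>0$.

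Let $m_s$ and $P_s$ be the Kalman mean and variance, and let $P_{s|t}$ be the smoothing variance. Then (22) becomes

$$\theta_t^*=\chi+\max_{s\le t}\frac12\log\Big[\Big(1+\frac{P_{s-1}}{Q+R}\Big)\frac{P_s}{P_{s|t}}\Big]. \tag{23}$$

For the bootstrap filter $\chi=\frac12\log(1+Q/R)$. For the scaled Gaussian $\chi=\frac12(1/c-1+\log c)$. Write $\hat x_t=\sum_iw_t^ix_t^i$ and $e_t=d^{-1}\mathbb E|\hat x_t-m_t|^2$.

**Proposition 4.4.** *In Example 4.3, fix $2\le t\le T$ and let $d\to\infty$.*

1. *If $\theta>\theta_t^*$, then $e_t\to0$. If $0<\theta<\theta_t^*$, then $\liminf e_t>0$.*

2. *For the bootstrap filter and any $\theta>0$, let $\beta$ belong to $\bar\mu_t$. Run a Kalman filter whose predictive variances are multiplied by $\beta_s$: starting from $\tilde m_0=\tilde P_0=0$,*
$$\frac1{\tilde P_s}=\frac1{\beta_s(\tilde P_{s-1}+Q)}+\frac1R,\qquad\tilde m_s=\tilde m_{s-1}+\frac{\tilde P_s}R(y_s-\tilde m_{s-1}). \tag{24}$$
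*Let $v_t$ be the variance of $x_t$ given $y$ under $\bar\mu_t$. Then*
$$\frac1d\,\mathbb E\sum_iw_t^i|x_t^i-\hat x_t|^2\to\tilde P_t,\qquad e_t\to\mathbb E(\tilde m_t-m_t)^2+v_t-\tilde P_t. \tag{25}$$
*For $\theta<\theta_t^*$ we have $\tilde P_t<P_t$, so the filter understates the posterior variance.*

3. *If $T\ge3$ and $\theta<\theta_T^*$ is close enough to $\theta_T^*$, there is $\epsilon>0$ such that $\max_{s\le T}\max_iw_s^i\le e^{-\epsilon d}$ with probability tending to one. Nevertheless $\liminf e_T>0$.*

4. *Use instead a $d$-variate Student's t-distribution with location $o_s$, scale matrix $c\Sigma I$ and fixed degrees of freedom. For every $c>0$, the convergence in Corollary 4.2(3) holds whenever $\theta$ exceeds (23) with $\chi=0$.*

*Proof.* We begin with two observations for the Gaussian importance distributions.

First, if $\phi$ has at most quadratic growth, then

$$\mathbb E(\pi_t^N,\langle\phi\rangle)\to(\bar\mu_t,\phi). \tag{26}$$

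Indeed, $\bar\mu_t$ is Gaussian, so (21) applies. Each particle is a fixed linear function of $y$ and of the standard normal vectors $\zeta_s^i\in\mathbb R^d$ drawn along its ancestry. Hence, on every particle,

$$|\langle\phi\rangle|\le C\big(1+|y|^2/d+\max_{s,i}|\zeta_s^i|^2/d\big).$$

The right side is bounded in $L^2$, because $\mathbb P[\max_{s,i}|\zeta_s^i|^2>rd]\le TN2^{d/2}e^{-rd/4}$. This proves (26).

Second, with the notation (12), the mean path given $y$ under $\bar\mu_t$ minimizes the quadratic function

$$J(x_{1:t})=-2\sum_{s\le t}\big(a_s\log q_s+a_{s+1}\log\rho_s\big). \tag{27}$$

To see this, note that integrating a Gaussian factor and maximizing it differ only by a constant factor. Up to additive constants, $-2a_{s+1}\log H_s$ is therefore the minimal remaining cost in (27) after time $s$, and the mean of $k_s$ is the minimizing choice of $x_s$.

*Part 2.* For the bootstrap filter, up to a constant,

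$$J=\sum_s\Big[\frac{a_s(x_s-x_{s-1})^2}Q+\frac{a_{s+1}(y_s-x_s)^2}R\Big].$$

The endpoint of its minimizer is the Kalman mean for the noise variances $Q/a_s$ and $R/a_{s+1}$. Multiplying that filter's variance at time $s$ by $a_{s+1}$ gives (24). Thus $\mathbb E_{\bar\mu_t}[x_t\mid y]=\tilde m_t$.

Condition on $y_{1:t-1}$ and on the particle positions at time $t$. The innovation $y_t-m_{t-1}$ is then $\mathcal N(0,\sigma^2I)$, with $\sigma^2=P_{t-1}+Q+R$. Differentiating the weights gives

$$\operatorname{div}_{y_t}\hat x_t=\frac1R\sum_iw_t^i|x_t^i-\hat x_t|^2.$$

Gaussian integration by parts and (26) yield

$$\frac{\sigma^2}{Rd}\,\mathbb E\sum_iw_t^i|x_t^i-\hat x_t|^2=\frac1d\,\mathbb E[(y_t-m_{t-1})\cdot\hat x_t]\to\mathbb E[(y_t-m_{t-1})\tilde m_t]=\frac{\sigma^2\tilde P_t}R.$$

This is the first limit in (25). Subtracting it from (26) with $\phi=(x_t-m_t)^2$ gives the second. If $\theta<\theta_t^*$, then some $\beta_s<1$, and strict monotonicity of (24) gives $\tilde P_t<P_t$.

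*Part 1.* Let $\theta>\theta_t^*$. By exchangeability, $e_t$ is the mean square error in the first coordinate. Corollary 4.2(3) handles the test function $x_t1_{\{|x_t|\le r\}}$ of that coordinate. By Jensen's inequality and (26), the remainder contributes at most $C(\bar\Pi_t,x_t^21_{\{|x_t|>r\}})$ in the limit. Letting $r\to\infty$ gives $e_t\to0$.

Now let $\theta<\theta_t^*$, so that $a_1>1$. We claim that the linear function $b(y)=\mathbb E_{\bar\mu_t}[x_t\mid y]-m_t$ is not zero. For the bootstrap filter, its coefficient of $y_t$ is $(\tilde P_t-P_t)/R<0$. For the scaled Gaussian, up to a constant,

$$J=\sum_s\Big[\Big(\frac{\lambda_s}c+a_{s+1}\Big)\frac{(x_s-o_s)^2}\Sigma+a_{s+1}\frac{(y_s-x_{s-1})^2}{Q+R}\Big].$$

Minimizing over $x_t$ sets $x_t=o_t$ and leaves a quadratic function of $x_{1:t-1}$ with some matrix $\Lambda$. The coefficient of $y_t$ in the minimizing $x_{t-1}$ is $(\Lambda^{-1})_{t-1,t-1}/(Q+R)$.

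Let $\Lambda_0$ be the matrix for $\lambda=0$, which corresponds to the exact posterior, and let $\mathbf e$ be the first unit vector. Then

$$\Lambda\succeq\Lambda_0+\eta\,\mathbf e\mathbf e^{\mathsf T},\qquad\eta=(\lambda_1/c+a_2-1)/\Sigma>0.$$

The matrix $\Lambda_0$ is positive definite and tridiagonal with non-zero off-diagonal entries, so $(\Lambda_0^{-1})_{1,t-1}\ne0$. The Sherman–Morrison formula gives $(\Lambda^{-1})_{t-1,t-1}<(\Lambda_0^{-1})_{t-1,t-1}$, which proves the claim.

Finally, (26) with $\phi=(x_t-m_t)\,b(y)$ and the Cauchy–Schwarz inequality give $\liminf e_t\ge\mathbb E\,b(y)^2>0$.

*Part 3.* The variances $P_s$ increase with $s$, and $P_{T-2}>0$. Also, $P_{T-1}/P_{T-1|T}=1+P_{T-1}/(Q+R)$. Comparing with the term $T-1$ of (23) at time $T$, we get

$$(\bar\Pi_s,\log G_s)=\chi+\tfrac12\log\big(1+P_{s-1}/(Q+R)\big)<\theta_T^*\qquad\text{for all }s\le T. \tag{28}$$

At $\theta=\theta_T^*$ all $\bar\Delta_s$ vanish, and Step 2 supplies strictly feasible laws. Mixing $\bar\Pi_s$ with any fixed small fraction of such a law gives a law that is feasible for all slightly smaller $\theta$. Hence $\bar\Delta_s\to0$ as $\theta\uparrow\theta_T^*$. Since $\bar\mu_s$ and $\bar\Pi_s$ are Gaussian, it follows that $(\bar\mu_s,\log G_s)\to(\bar\Pi_s,\log G_s)$. By (28), for $\theta$ close enough to $\theta_T^*$,

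$$(\bar\mu_s,\log G_s)-\theta+\bar\Delta_s-\bar\Delta_{s-1}<0\qquad\text{for all }s\le T.$$

Now $w_s^i=G_s(\xi_s^i)W_{s-1}/(NW_s)$. Apply Corollary 4.2(1) to the single-block function $\log G_s$. With probability tending to one, each particle outside the exceptional set in (21) has exponentially small weight, and the particles inside it have exponentially small total weight. The bound on $e_T$ is part 1.

*Part 4.* The Student density is a mixture of the densities $\mathcal N(o_s,\tau\Sigma I)$. The mixing density in $\tau$ is positive, continuous and independent of $d$. For $1\le\tau\le1+1/d$, the component is pointwise at least $e^{-1/2}$ times the optimal importance density. The Student density is therefore at least $1/(Cd)$ times the optimal one, and Corollary 4.2(3) applies. □

For the values $Q=1$ and $R=1/2$ used in [1], and $c=1$, the one-step exponent (28) tends to $0.109$ as time increases, while the threshold (23) tends to $0.228$. For a long enough fixed horizon, the filter mean thus needs more than the square of the number of particles suggested by a one-step analysis.

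Boundedness of the weights does not decide the comparison. The choice $c=1/2$ has weights of infinite variance and $\chi\approx0.153$. The choice $c=3$ has bounded weights and $\chi\approx0.216$. Between the two thresholds the first filter is accurate and the second is not. The Student's t-distribution pays no exponential price for a wrong scale, which is a high-dimensional counterpart of the experiment in [1].

**Example 4.5** (Non-linear state space model). Take independent copies of the second model in [1], with data drawn from the model:

$$x_t\sim\mathcal N(n_t,10),\qquad y_t\sim\mathcal N(x_t^2/20,1),\qquad n_t=\frac{x_{t-1}}2+\frac{25x_{t-1}}{1+x_{t-1}^2}+8\cos(1.2t).$$

The extended Kalman importance distribution has variance $(1/10+n_t^2/100)^{-1}$ and a polynomially bounded mean. Both it and the bootstrap choice satisfy Proposition 4.1(a). For every $\theta>0$, the limiting path law and the exponential rate of the likelihood error are therefore given by (7) and (8) for a single scalar model. That path law is the posterior exactly when $\theta\ge\theta_t^*$.

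## 5. CONCLUSION

Under H0–H2 and over a fixed horizon, a particle filter with exponentially many particles and multinomial resampling follows the tempered law that solves (7). This describes the effect of the importance distribution both above and below the threshold for convergence. For independent Gaussian random walks, the limiting mean and reported variance of the bootstrap filter are those of a Kalman filter with deflated predictive variances, and failure begins before the weights collapse. The constants depend on the horizon, so no time-uniform statement is made. For the multivariate Student's t-distribution we have proved only convergence above the threshold.
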